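\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\mm}{\mathcal{M}}
\newcommand{\EM}{\mathcal{EM}}
\newcommand{\JL}{\mathrm{JL}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ra}{rank}

\title{Online Learning with Hidden Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In ambiguous online learning, some of the learner's mistakes are never revealed to it, and the optimal mistake bound over $N$ rounds is always $O(1)$, $\tilde\Theta(\sqrt N)$ or $\Theta(N)$. We determine what becomes of this trichotomy under an \emph{arbitrary} success criterion with finitely many predictions. There are exactly three kinds of nontrivial criteria. The first has Littlestone's dichotomy and the second has the trichotomy. The third has a continuum: every rate $\Theta(N^\theta)$ with $0<\theta\le 1-1/\kappa$ occurs, and nothing occurs between $\tilde O(N^{1-1/\kappa})$ and $\Theta(N)$. Here $\kappa$ is an integer that can be read off the criterion. Learning from correct demonstrations with $m$ labels is of the third kind, with $\kappa=m$. For every criterion, a class is learnable if and only if its ``jury Littlestone dimension'' $d$ is finite. In that case, even if the true hypothesis fails on $K$ rounds, the mistake bound is at most $O(\log N)^{2d+2}\,(N^{1-1/\kappa}+\sqrt{KN})$. For $\kappa\ge2$ both terms are necessary, and in general the power of the logarithm must grow linearly with $d$.
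\end{abstract}

\section{Introduction}

A classical online learner knows at the end of each round whether it was wrong. Ambiguous online learning (AOL), introduced by Kosoy \cite{kosoy}, gives this up. Hypotheses there are multivalued maps $h:X\to2^Y$. The learner predicts a set $\alpha$, sees one label $y\in h^*(x)$, and succeeds when
\[ y\in\alpha\subseteq h^*(x). \]
A failure of the first condition is \emph{visible}. A failure of the second is \emph{hidden}, because $h^*$ is unknown. Kosoy proved that this adds exactly one new rate, $\tilde\Theta(\sqrt N)$, to the classical alternatives of bounded and linear mistakes.

Hidden mistakes arise under many other definitions of success.

\begin{example}
\label{ex_demo}
A model answers questions that have several correct answers. After answering $x$, it is shown an expert's answer $y\in h^*(x)$. Its own answer $\alpha$ is successful when $\alpha\in h^*(x)$. If $\alpha\ne y$, the model does not find out whether it was wrong. This is \emph{learning from demonstrations} \cite{joshi}.
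\end{example}

\begin{example}
\label{ex_menu}
An interface has $j$ slots for suggestions. It must fill all of them, and should never offer an inappropriate item. It observes only the item that the user eventually picks.
\end{example}

Is the trichotomy a general law of learning with hidden mistakes? If it is not, which feature of AOL produces the square root, and which other rates are possible? Can a class be learnable, but only at a rate such as $N/\log N$?

We answer these questions for all success criteria with finitely many predictions, with no restriction on the instances, labels or hypotheses. We describe a criterion as a list of requirements, each visible or hidden, and call a minimal unsatisfiable set of requirements a \emph{conflict}. The \emph{order} of a conflict is its number of hidden requirements, plus one if it contains any visible requirement. Let $\kappa$ be the largest order. Our main result is the following classification.

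\begin{center}
\begin{tabular}{l|l|l}
Criterion & Possible mistake bounds & Example\\ \hline
$\kappa=1$ & $O(1)$, $\Theta(N)$ & classical learning\\[2pt]
$\kappa=2$, at most one hidden & $O(1)$, $\tilde\Theta(\sqrt N)$, $\Theta(N)$ & AOL\\
\quad requirement per conflict & & \\[2pt]
two or more hidden & $\tilde O(N^{1-1/\kappa})$ or $\Theta(N)$; every & demonstrations\\
\quad requirements in a conflict & \quad exponent in $[0,1-1/\kappa]$ occurs &
\end{tabular}
\end{center}

Thus AOL has a trichotomy because each of its conflicts sets one visible requirement against one hidden requirement.

The main difficulty is the upper bound. The known $\tilde O(\sqrt N)$ bounds for deterministic learners cover the class by polynomially many experts, one of which reproduces $h^*$. In general no such cover exists: a learnable class can have infinite Littlestone dimension (Section~\ref{sec_lower}). We proceed instead by induction on a dimension of \emph{tuples} of hypotheses. The key step merges up to $N$ learners while losing only a polylogarithmic factor, so that the exponent of $N$ does not depend on the dimension. The same argument tolerates rounds on which the true hypothesis fails, which addresses Kosoy's question about nonrealizable versions of AOL.

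\subsection*{Related Work}

The dichotomy for visible mistakes is due to Littlestone \cite{littlestone}. It was extended to list learning in \cite{moran}, and to set-valued feedback by Raman, Subedi and Tewari \cite{setvalued}, who also use Helly numbers to compare deterministic and randomized learners. Our $\kappa$ is a Helly number in which all visible requirements together count once. Trichotomies are known for AOL \cite{kosoy} and for apple tasting \cite{helmbold,raman,chase}. We take the model with a known budget of $K$ failures from Chase and Mehalel \cite{chase}, who obtain the rate $\sqrt{KN}$ for deterministic apple tasting.

Joshi et al.\ \cite{joshi} proved a $\log|\hh|$ mistake bound for learning finite classes from demonstrations. Shao et al.\ \cite{shao} and Pour, Mansouri and Ben-David \cite{pour} describe optimal mistake bounds for infinite classes in terms of trees. The dimension of \cite{shao} depends on the horizon, and learnability amounts to its sublinear growth. The dimension $D$ of \cite{pour} describes the horizon-free bound.\footnote{That paper also states the bound at horizon $N$ as $\min(D,N)$. Corollary~\ref{crl_demo} shows that this formula can fail at finite horizons: a tree forcing $r$ hidden mistakes may need depth much greater than $r$.} Neither determines the set of rates established here.

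The closest quantitative result is offline. Hanneke et al.\ \cite{hanneke} show that, with at most $\ell$ correct labels per instance, PAC learning from demonstrations is governed by intersections of at most $\ell+1$ hypotheses. The sample complexity is $\tilde O(\varepsilon^{-\ell})$, and this exponent is attained with $\ell$ labels. Our juries play the role of their intersections, and their lower bound corresponds to our top exponent for demonstrations. Their upper bound concerns IID data, whereas ours is adversarial.

Finally, the classification of finite partial monitoring games \cite{bartok} is similar in spirit. It concerns the regret of randomized learners against a fixed action, and gives one rate per game. Here each criterion has a set of rates, obtained by varying the class.

We define the model in Section~\ref{sec_setting} and its invariants in Section~\ref{sec_inv}. Section~\ref{sec_main} states the results. Section~\ref{sec_ca} presents the algorithm behind the upper bound, and Section~\ref{sec_lower} presents the classes that realize the intermediate rates. Section~\ref{sec_feedback} treats feedback that depends on the prediction. The remaining proofs are in the appendices.

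\section{Setting}
\label{sec_setting}

We write $[n]:=\{0,\dots,n-1\}$, and $\log$ has base 2. A tilde hides factors polylogarithmic in $N$. Implied constants may depend on the criterion and the class.

\begin{definition}
A \emph{criterion} $\Gamma$ consists of a finite non-empty set $P$ of \emph{predictions}, a finite set $I$ of \emph{requirements}, and a set $F_i\subseteq P$ for each $i\in I$. Each requirement is designated either \emph{visible} or \emph{hidden}. A prediction $\alpha$ \emph{fails} $i$ when $\alpha\notin F_i$.
\end{definition}

\begin{definition}
A \emph{$\Gamma$-class} consists of non-empty sets $X$, $Y$ and $\hh$, of instances, labels and hypotheses. Each $h\in\hh$ specifies a set $h(x)\subseteq Y$ for every $x$, and a set of \emph{active} requirements for every pair $(x,y)$. Whether a visible requirement is active at $(x,y)$ must not depend on $h$.
\end{definition}

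As in \cite{kosoy}, $h(x)$ may be empty. The adversary secretly chooses $h^*\in\hh$, and a round has three steps.
\begin{enumerate}
\item The learner receives an instance $x$.
\item The learner predicts $\alpha\in P$.
\item The learner receives a label $y$, and no other feedback.
\end{enumerate}
The round is a \emph{mistake} relative to $h^*$ if $\alpha$ fails a requirement that is active for $h^*$ at $(x,y)$. It is a \emph{violation} of $h^*$ if $y\notin h^*(x)$. Every $\{0,1\}$-valued loss $\ell(h,x,\alpha,y)$ can be put in this form, using one hidden requirement ``do not predict $\alpha$'' for each $\alpha$.

A \emph{learner} is a map $(X\times Y)^*\times X\to P$. Let $\mm^*_\hh(N,K)$ be the least $r$ for which some learner makes at most $r$ mistakes relative to $h$, for every $h\in\hh$ and every trace in $(X\times Y)^{\le N}$ with at most $K$ violations of $h$. The realizable mistake bound is
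\[ \mm^*_\hh(N):=\mm^*_\hh(N,0), \]
and $\hh$ is \emph{learnable} if $\mm^*_\hh(N)=o(N)$. For randomized learners, which output distributions on $P$, we define $\EM^*_\hh(N,K)$ likewise, using the expected number of mistakes on a fixed trace.

\begin{example}
\label{ex_criteria}
Let $Y$ be finite. Each of the following has requirements indexed by $z\in Y$.
\begin{itemize}
\item Classical learning has $P=Y$. The visible requirement ``$\alpha=z$'' is active when $z=y$.
\item AOL has $P=2^Y$. The visible requirement ``$z\in\alpha$'' is active when $z=y$. The hidden requirement ``$z\notin\alpha$'' is active when $z\notin h(x)$.
\item Learning from demonstrations has $P=Y$. The hidden requirement ``$\alpha\ne z$'' is active when $z\notin h(x)$.
\item In Example~\ref{ex_menu}, $P$ consists of the $j$-subsets of $Y$, and the requirements are the hidden ones of AOL.
\end{itemize}
\end{example}

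\section{Combinatorial Invariants}
\label{sec_inv}

We need two invariants of the criterion and one invariant of the class. The propositions of this section are proved in Appendix~\ref{apx_inv}.

\begin{definition}
A \emph{conflict} is an inclusion-minimal $C\subseteq I$ with $\bigcap_{i\in C}F_i=\emptyset$. Let $\eta(C)$ be the number of hidden requirements in $C$. The \emph{order} $\kappa(C)$ is $\eta(C)+1$ if $C$ contains a visible requirement, and $\eta(C)$ otherwise. We write $\eta(\Gamma)$ and $\kappa(\Gamma)$ for the maxima over all conflicts.
\end{definition}

Without conflicts, a constant prediction never errs, so we assume that a conflict exists. For $|Y|\ge2$, the values of $(\eta,\kappa)$ in Example~\ref{ex_criteria} are, respectively,
\[ (0,1),\qquad (1,2),\qquad (|Y|,|Y|),\qquad (|Y|-j+1,\ |Y|-j+1). \]

Call a criterion, and its classes, \emph{elementary} if $P=I$ and $F_a=P\setminus\{a\}$. We then call predictions \emph{actions}. Playing $a$ is a mistake exactly when $a$ is active, and $I$ is the only conflict.

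For a $\Gamma$-class $\hh$ and a conflict $C$, let $\hh_C$ be the elementary class with action set $C$ obtained by forgetting the requirements outside $C$. Its learner has to name a requirement in $C$ to give up.

\begin{proposition}
\label{prp_reduce}
For all $N$ and $K$,
\[ \max_C\mm^*_{\hh_C}(N,K)\le\mm^*_\hh(N,K)\le\sum_C\mm^*_{\hh_C}(N,K). \]
Moreover, $\mm^*_{\hh_C}(N,K)\le|C|\cdot\EM^*_\hh(N,K)$ for every conflict $C$.
\end{proposition}

In the other direction, a conflict can simulate elementary classes.

\begin{proposition}
\label{prp_embed}
Let $\mathcal G$ be an elementary class whose actions can be mapped injectively into a conflict of $\Gamma$, with hidden actions going to hidden requirements. Then some $\Gamma$-class $\hh$ has $\mm^*_\hh(N,K)=\mm^*_{\mathcal G}(N,K)$ for all $N$ and $K$.
\end{proposition}

\subsection*{Jury Littlestone Dimension}

A learner has to do well relative to all unfalsified hypotheses at once. The adversary can therefore keep several of them in reserve, each watching a different action.

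Fix an elementary class $\hh$ with actions $[m]$. A \emph{play} is a finite sequence of triples $(x_t,a_t,y_t)$. A \emph{tree} is a finite rooted tree in which every non-leaf vertex carries an instance and has one outgoing edge for each action, and every edge carries a label. Each leaf determines a play. A tree is \emph{perfect} if all its leaves have the same depth.

\begin{definition}
A \emph{jury} for a play is a tuple $(h_a)_{a\in[m]}$ of hypotheses such that, for every $t$:
\begin{itemize}
\item $y_t\in h_b(x_t)$ for all $b\in[m]$;
\item $a_t$ is active for $h_{a_t}$ at $(x_t,y_t)$.
\end{itemize}
Let $\VV=(V_a)_{a\in[m]}$ be a tuple of subsets of $\hh$. If some $V_a$ is empty, set $\JL(\VV):=-1$. Otherwise, $\JL(\VV)$ is the supremum of the depths of perfect trees in which the play of every leaf has a jury in $\prod_aV_a$.

The \emph{jury Littlestone dimension} of $\hh$ is $\JL(\hh):=\JL(\hh,\dots,\hh)$. For a general $\Gamma$-class, $\JL(\hh):=\max_C\JL(\hh_C)$.
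\end{definition}

Define the tuple $\VV^{x,a,y}$ by
\[ V_b^{x,a,y}:=\begin{cases}\{h\in V_b\mid y\in h(x)\}&\text{if }b\ne a,\\ \{h\in V_a\mid y\in h(x)\text{ and $a$ is active for $h$ at }(x,y)\}&\text{if }b=a.\end{cases} \]
The argument behind Littlestone's Standard Optimal Algorithm gives the following.

\begin{proposition}
\label{prp_rec}
If $0\le\JL(\VV)<\infty$, then for every $x$ there is an action $a$ such that $\JL(\VV^{x,a,y})<\JL(\VV)$ for all $y$.
\end{proposition}

We fix one such action and call it the \emph{recommendation} of $\VV$ at $x$.

\section{Main Results}
\label{sec_main}

Fix a criterion $\Gamma$, and write $\eta:=\eta(\Gamma)$ and $\kappa:=\kappa(\Gamma)$.

\begin{theorem}[Classification]
\label{thm_main}
Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\kappa=1$. Every $\Gamma$-class has mistake bound $O(1)$ or $\Theta(N)$, and both occur.
\item[(b)] $\kappa=2$ and $\eta=1$. Every $\Gamma$-class has mistake bound $O(1)$, $\tilde\Theta(\sqrt N)$ or $\Theta(N)$, and all three occur.
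\item[(c)] $\eta\ge2$. Every $\Gamma$-class has mistake bound $\tilde O(N^{1-1/\kappa})$ or $\Theta(N)$. The rates $O(1)$ and $\Theta(N)$ occur, and so does $\Theta(N^\theta)$ for every real $\theta\in(0,1-1/\kappa]$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prp_reduce}, randomization gains at most the factor $\sum_C|C|$. The classification therefore holds for randomized learners too.

The principal ingredient characterizes learnability and gives the gap below the linear rate.

\begin{theorem}
\label{thm_upper}
Let $\hh$ be a $\Gamma$-class and $d:=\JL(\hh)$. If $d=\infty$, then $\mm^*_\hh(N)\ge N/|I|$ for all $N$. If $d<\infty$, then for all $N\ge2$ and $0\le K\le N$,
\[ \mm^*_\hh(N,K)\le(c_\Gamma\log N)^{2d+2}\left(N^{1-1/\kappa}+\sqrt{KN}\right), \]
where $c_\Gamma$ depends only on $\Gamma$.
\end{theorem}

(The proof is in Appendix~\ref{apx_ca}.) In particular, every learnable AOL class has nonrealizable mistake bound $\tilde O(\sqrt{(K+1)N})$.

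Next is the gap above the bounded rate. Its second part adapts Kosoy's argument for trimming trees \cite[Theorem 4.2]{kosoy}.

\begin{proposition}
\label{prp_gap}
If $\kappa=1$ and $\JL(\hh)<\infty$, then $\mm^*_\hh(N)$ is bounded. If $\eta\le1$ and $\mm^*_\hh(N)$ is unbounded, then $\mm^*_\hh(N)\ge\lfloor\sqrt N\rfloor$ for all $N$.
\end{proposition}

(The proof is in Appendix~\ref{apx_trim}.) The following shows that there are no other gaps between exponents, and that both terms of Theorem~\ref{thm_upper} are needed.

\begin{theorem}
\label{thm_rates}
If $\kappa\ge2$, some $\Gamma$-class has $\mm^*_\hh(N)=\Theta(\sqrt N)$ and $\mm^*_\hh(N,K)=\Omega(\sqrt{KN})$ for $K\le N$. If $\eta\ge2$, then for every $\theta\in(0,1-1/\kappa]$ some $\Gamma$-class has $\mm^*_\hh(N)=\Theta(N^\theta)$.
\end{theorem}

(The proof is in Section~\ref{sec_lower} and Appendix~\ref{apx_graph}.) These three statements imply Theorem~\ref{thm_main}. The only remaining points are that $O(1)$ and $\Theta(N)$ occur. For these, take a single hypothesis that allows every label, with no requirement active or with all requirements active.

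The classes we construct for learning from demonstrations are ordinary multivalued classes, so the result specializes as follows.

\begin{corollary}
\label{crl_demo}
In learning from demonstrations with $m\ge2$ labels, every class $\hh\subseteq\{X\to2^{[m]}\}$ satisfies either $\mm^*_\hh(N)=\tilde O(N^{1-1/m})$ or $\mm^*_\hh(N)\ge N/m$ for all $N$. Every rate $\Theta(N^\theta)$ with $0<\theta\le1-1/m$ is attained by such a class with all sets $h(x)$ non-empty.
\end{corollary}

In realizable AOL, a factor of $\sqrt{\log N}$ suffices for every learnable class \cite{kosoy}. In general, no fixed power of the logarithm does.

\begin{theorem}
\label{thm_log}
For all integers $m\ge2$ and $l\ge1$, there is an elementary class with $m$ hidden actions such that
\[ \JL(\hh)\le l(m+15)\qquad\text{and}\qquad\mm^*_\hh(N)=\Omega\left(N^{1-1/m}(\log N)^{l/m}\right). \]
\end{theorem}

(The proof is in Appendix~\ref{apx_log}.) So for this criterion and large $d$, the worst rate among classes of dimension at most $d$ is $N^{1-1/m}(\log N)^{\Theta(d)}$, with the constants in the exponent depending only on $m$.

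\section{Cascade Algorithm}
\label{sec_ca}

By Proposition~\ref{prp_reduce}, it is enough to give a randomized learner for an elementary class with actions $[m]$.

The recursion needs a separate mistake budget for each action. A \emph{profile} is a vector $k=(k_a)_{a\in[m]}$ with entries in $\{1,2,4,\dots\}$, taking one common value on the visible actions. Its \emph{volume} $n(k)$ is the product of the entries of the hidden actions, multiplied by the common visible value if there are visible actions. We aim to last $n=n(k)$ rounds with about $n/k_a$ mistakes on action $a$, relative to each $h\in V_a$.

For hidden $a$, let $k^{a,j}$ be the profile obtained by replacing $k_a$ with $2^{-j}k_a$. This has volume $2^{-j}n$. Hence it \emph{keeps} the budget of $a$ and \emph{divides} every other budget by $2^j$.

Here is how we use this. Consider the rounds on which the recommendation is $a$. A hypothesis that registers a mistake on $a$ falls into a tuple of smaller dimension, but we do not know which one. So we keep an expert for each of many candidate tuples. An expert may object to playing $a$. Following all objections would add up the experts' mistakes on the other actions, while ignoring an objection may hurt that expert. We therefore let an expert escalate its objection through learners with profiles $k^{a,0},k^{a,1},\dots$. Each level has half the budget of the previous one on the other actions, so its objection counts twice as much. Experts that escalate too often gain weight.

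Indexing experts by possible mistake rounds goes back to \cite{bendavid}. Raising the weight of hypotheses that register hidden mistakes is the principle of the algorithms in \cite{chase,kosoy,joshi}.

We now define the Cascade Algorithm $\CA(\VV,k)$ by recursion on $\JL(\VV)<\infty$. It supports two operations. A \emph{query} with an instance $x$ returns an action, deterministically and without changing the state. \emph{Feeding} a pair $(x,y)$ updates the state, possibly using fresh coins. Only fed pairs count as its rounds, and there will be at most $n:=n(k)$ of them.

If $\JL(\VV)=-1$, the algorithm always returns a fixed $a$ with $V_a=\emptyset$. Otherwise it has one \emph{branch} for each action. Branch $a$ alone handles the instances at which $\VV$ recommends $a$. At the end of each of its rounds, it tosses a coin with success probability $k_a/n$.

\paragraph{Visible branch.} The branch plays $a$ until the first round $(x,y)$ on which $a$ is active and the coin succeeds. From then on, it hands everything over to a fresh copy of $\CA(\VV^{x,a,y},k)$.

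\paragraph{Hidden branch.} The branch keeps a list of experts, initially empty. Expert $s$ has a tuple $\VV^s$, a weight $w_s$, a load $\lambda_s$, and a copy $B_{s,j}$ of $\CA(\VV^s,k^{a,j})$ for each \emph{level} $0\le j<\log k_a$. A query $x$ is answered by steps 1--3.
\begin{enumerate}
\item For each $s$, let $j_s$ be the least $j$ such that $B_{s,j}$ answers $a$ on $x$, or $\log k_a$ if there is none. Give each pair $(s,j)$ the weight $2^jw_s$. The pairs with $j<j_s$ are the \emph{objections}.
\item If the objections have total weight less than 1, play $a$ and let $S$ consist of all pairs $(s,j_s)$.
\item Otherwise, order the objections lexicographically and take the shortest initial segment of weight at least 1. For each $b\ne a$, consider the pairs of this segment whose copy answers $b$. Let $S$ be the heaviest of these sets, and play its action.
\end{enumerate}
When $(x,y)$ is fed, the branch computes $S$ as above and continues with steps 4--6.
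\begin{enumerate}
\setcounter{enumi}{3}
\item For each $(s,j)\in S$, add $2^j$ to $\lambda_s$ and, if $j<\log k_a$, feed $(x,y)$ to $B_{s,j}$.
\item Each expert with $\lambda_s\ge n$ starts a new \emph{epoch}. It doubles its weight, resets its load to 0, and replaces all its copies by fresh ones.
\item If the coin succeeds, append an expert with tuple $\VV^{x,a,y}$, weight $1/n$ and load 0.
\end{enumerate}

The recursion is well founded by Proposition~\ref{prp_rec}. The purpose of the coins is to make it unlikely that an expert is created on a violation.

\section{Hypergraph Classes and Lower Bounds}
\label{sec_lower}

The intermediate rates come from online load balancing. We use hypergraphs with a prescribed density exponent, as in the work of Blei and K\"orner on combinatorial dimension \cite{blei}. For an edge $e$ of a $p$-partite $p$-uniform hypergraph, let $e_a$ denote its vertex in part $a\in[p]$.

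\begin{lemma}
\label{lem_graph}
Let $1<\gamma\le p$, or $\gamma=p=1$. There are a constant $c$ and a $p$-partite $p$-uniform hypergraph $G$ in which any $u$ vertices span at most $cu^\gamma$ edges. Moreover, $G$ is a disjoint union of hypergraphs $G_k$ $(k\ge8)$, where $G_k$ has $k$ vertices in each part and between $k^\gamma/2$ and $ck^\gamma$ edges.
\end{lemma}

\begin{example}
\label{ex_graph}
Let $1<\gamma\le p$, and consider learning from demonstrations with $Y=[p]$. The instances are the edges of $G$. For each vertex $z$ and each set $E$ of edges containing $z$, define
\[ h_{z,E}(e):=\begin{cases}[p]\setminus\{a\}&\text{if }e\in E\text{ and }z=e_a,\\ [p]&\text{if }e\notin E.\end{cases} \]
The class of all $h_{z,E}$ has mistake bound $\Theta(N^{1-1/\gamma})$.
\end{example}

Answering a new instance amounts to assigning the edge to one of its vertices, and the mistake bound is the maximal load. Since $E$ is arbitrary and the degrees are unbounded, this class has infinite Littlestone dimension.

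A visible action raises the exponent. In the next example an edge can be used repeatedly, until the learner pays one visible mistake to clear it.

\begin{example}
\label{ex_clear}
Let $p,\gamma$ be as in Lemma~\ref{lem_graph}. Take hidden actions $[p]$ and one visible action $\star$. Let $Y=[p]\cup\{\star\}$. The instances are pairs $(e,i)$, where $e$ is an edge of $G$ and $i\in\mathbb N$. A hypothesis is a pair $(z,f)$ of a vertex and a function $f:X\to Y$, and allows only the label $f(x)$ at $x$. Say that $f$ \emph{clears} $e$ if $f(e,i)=\star$ for some $i$.

At $((e,i),y)$, action $\star$ is active when $y=\star$. Action $a\in[p]$ is active when $y=a$, $z=e_a$ and $f$ does not clear $e$.

This class has mistake bound $\Theta(N^{\gamma/(\gamma+1)})$. For $p=\gamma=1$ it also satisfies $\mm^*_\hh(N,K)=\Omega(\sqrt{KN})$ for $K\le N$.
\end{example}

The lemma and both examples are verified in Appendix~\ref{apx_graph}.

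\begin{proof}[Proof of Theorem~\ref{thm_rates}]
We apply Proposition~\ref{prp_embed}. If $\kappa\ge2$, some conflict contains a hidden requirement and at least one other requirement. It accommodates Example~\ref{ex_clear} with $p=1$.

If $\eta\ge2$, some conflict of order $\kappa$ has $p\ge2$ hidden requirements. Indeed, every conflict of order $\kappa$ does when $\kappa\ge3$, and a conflict attaining $\eta$ does when $\kappa=2$. Example~\ref{ex_graph} gives all exponents in $(0,1-1/p]$, which settles the case $\kappa=p$. If $\kappa=p+1$, Example~\ref{ex_clear} gives all exponents in $(1/2,1-1/\kappa]$, and these include the remaining ones.
\end{proof}

\section{Feedback That Depends on the Prediction}
\label{sec_feedback}

For deterministic learners, the results also cover partial feedback. Suppose that after action $a\in[m]$ the learner sees a signal $\sigma$ from a set $h^*(x,a)$, and incurs the loss $\ell(h^*,x,a,\sigma)\in\{0,1\}$.

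Form an elementary class whose labels are pairs $(a,\sigma)$, allowed when $\sigma\in h(x,a)$. Declare $b$ active at $(x,(a,\sigma))$ when $b=a$ and $\ell(h,x,a,\sigma)=1$. The two problems have the same deterministic mistake bound. Indeed, a learner for the class is a learner for the original problem. Conversely, a learner for the original problem can ignore every round whose label does not start with its own action, because such a round is never a mistake.

An action can be designated visible when its loss is determined by the instance and the signal. Bandit classification thus falls under case (a) of Theorem~\ref{thm_main}, and apple tasting under case (b).

\section{Conclusion}

The possible rates of learning with hidden mistakes are determined by the conflicts of the success criterion. The lower gap in Kosoy's trichotomy depends on having only one hidden requirement per conflict, and disappears otherwise. The upper gap is universal: every learnable class is learnable at rate $\tilde O(N^{1-1/\kappa})$. Several questions remain.

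\begin{itemize}
\item What is the exact power of the logarithm? For $m$ hidden actions, our bounds place it between order $d/m^2$ and $2d+2$.
\item Does the upper bound extend to infinitely many predictions, for example to convex requirements in $\mathbb R^p$?
\item What are the rates for randomized learners when the feedback depends on the prediction? The reduction in Section~\ref{sec_feedback} need not preserve their mistake bounds.
\item For which natural classes can these rates be attained in polynomial time?
\end{itemize}

\appendix

\section{Properties of the Invariants}
\label{apx_inv}

\begin{proof}[Proof of Proposition~\ref{prp_reduce}]
Every prediction fails some requirement in $C$. Given a learner for $\hh$, name such a requirement on each round. If it is active, the original prediction is a mistake. This gives the first inequality.

Given a randomized learner, name the requirement in $C$ that it is most likely to fail. This probability is at least $1/|C|$, which gives the last inequality.

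For the remaining inequality, run an optimal learner for each $\hh_C$, and let $a_C$ be its current action. The requirements that differ from every $a_C$ contain no conflict, so some prediction meets all of them. If this prediction is a mistake, then some $a_C$ is active.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_embed}]
Let $\iota$ be the injection into the conflict $C$. Keep the instances, labels, hypotheses and sets $h(x)$ of $\mathcal G$. Make $\iota(a)$ active exactly when $a$ is active. Make the other members of $C$ always active, and the requirements outside $C$ never active. This defines a $\Gamma$-class.

By minimality of $C$, for each $a$ there is a prediction that fails $\iota(a)$ and no other member of $C$. It errs exactly when $a$ does. Conversely, any prediction fails some member of $C$. So it either always errs, or errs whenever some fixed action does. Learners can therefore be translated in both directions without adding mistakes.
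\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp_rec}]
Let $d:=\JL(\VV)$. Suppose that every $a$ has a label $y_a$ with $\JL(\VV^{x,a,y_a})\ge d$. Take witnessing trees, truncated to depth $d$, and join them at a root carrying $x$, with $y_a$ on edge $a$. By the definition of $\VV^{x,a,y_a}$, a jury for a leaf of a subtree is a jury for that leaf in the joined tree. Hence $\JL(\VV)\ge d+1$, a contradiction.
\end{proof}

\section{Mistake Bound for the Cascade Algorithm}
\label{apx_ca}

We prove Theorem~\ref{thm_upper}. The first step is to show that the total weight in a hidden branch stays bounded, although weights only increase.

\begin{lemma}
\label{lem_weights}
Run a hidden branch $a$ for at most $n$ rounds. Then:
\begin{enumerate}
\item[(i)] No copy at level $j$ is fed more than $2^{-j}n$ times.
\item[(ii)] The total weight of the experts is always less than 7, and the weight of $S$ is always less than 9.
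\item[(iii)] When the branch plays $b\ne a$, the weight of $S$ is at least $1/m$.
\item[(iv)] Each expert has at most $\log n+3$ epochs.
\end{enumerate}
\end{lemma}

\begin{proof}
After $2^{-j}n$ feedings of a copy, the load of its expert has reached $n$ and the copy is replaced. This gives (i). Part (iii) is immediate from step 3.

Number the rounds of the branch from 0. Let $W_t$ be the total weight of the experts before round $t$, and $\omega_t$ the weight of $S$ on round $t$. We use the identity
\[ 2^jw_s=w_s+\sum_{i<j}2^iw_s. \]
In step 2, summing it over the pairs $(s,j_s)$ gives $\omega_t<W_t+1$. In step 3, let $(s,j)$ be the last pair of the segment. The earlier pairs weigh less than 1 in total, and they include every $(s,i)$ with $i<j$. So the last pair weighs less than $w_s+1$. In both cases, $\omega_t<W_t+2$.

Creating experts adds at most 1 to the total weight. Doubling $w_s$ adds $w_s$, and during the epoch that has just ended, expert $s$ contributed at least $nw_s$ to the sum of the $\omega_t$. Hence
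\[ W_t+2\le3+\frac1n\sum_{i<t}(W_i+2). \]
By induction, $W_t+2\le3(1+1/n)^t<9$ for $t\le n$. This proves (ii). Since $n$ is a power of 2 and weights start at $1/n$, an expert can double at most $\log n+2$ times. This proves (iv).
\end{proof}

The rounds fed to a copy depend on that copy's own answers, so the induction has to allow adaptive input. An \emph{environment} is a process that repeatedly either stops or feeds a pair to the learner, and stops after at most $n(k)$ rounds. It may toss finitely many coins of its own and inspect the learner's state, but cannot see the learner's future coins.

\begin{lemma}
\label{lem_ca}
Suppose that $\JL(\VV)\le d<\infty$, $\max_ak_a\le q$ and $\log n(k)+3\le L$. Fix an action $b$ and a hypothesis $h\in V_b$, and run $\CA(\VV,k)$ in any environment. Call a round \emph{counted} if it is not a violation of $h$, the learner plays $b$, and $b$ is active for $h$. Let $\mu$ be the number of counted rounds and $v$ the number of violations of $h$. Then
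\[ \E\mu\le(15m^2L^2)^{d+1}\left(\frac{n(k)}{k_b}+q\,\E v\right). \]
\end{lemma}

\begin{proof}
We use induction on $d\ge-1$. If $\JL(\VV)=-1$, the learner never plays $b$, since $V_b\ne\emptyset$. Otherwise, put
\[ n:=n(k),\qquad D:=(15m^2L^2)^d\ge1,\qquad Q:=n/k_b+q\,\E v. \]
Let $\mu_a$ be the number of counted rounds handled by branch $a$. It suffices to show that $\E\mu_a\le15mL^2DQ$ for each $a$. We start with three observations.

First, the expected number of counted rounds of branch $a$, up to and including the first counted round with a successful coin, is at most $n/k_a$. This holds because each coin is tossed after its round is determined.

Second, let $\mathcal E$ be the event that the coin of branch $a$ succeeds on some violation. Then $\Pr[\mathcal E]\le(k_a/n)\E v$. Since $\mu_a\le n$,
\begin{equation}
\label{eq_bad}
\E[\mu_a\mathbf 1_{\mathcal E}]\le q\,\E v.
\end{equation}

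Third, consider a copy $c$ of $\CA(\VV',k')$ started by the branch, with $h\in V'_b$. Conditionally on the history up to its creation, the rest of the system is an environment for $c$. The limit on its number of rounds holds by Lemma~\ref{lem_weights}(i) in a hidden branch, and trivially in a visible one. Also $\JL(\VV')\le d-1$. Writing $\mu_c$ and $v_c$ for its counted rounds and violations, the induction hypothesis gives, with this conditioning,
\begin{equation}
\label{eq_copy}
\E\mu_c\le D\left(n(k')/k'_b+q\,\E v_c\right).
\end{equation}
There are finitely many potential copies. We may therefore sum \eqref{eq_copy} over copies, with nonnegative coefficients that are determined when the copy is created.

\emph{Case 1: $a$ is visible.} Counted rounds up to the handover occur only if $b=a$. By the first observation, their expected number is at most $n/k_b$. Suppose the handover happens on a round $(x,y)$ that is not a violation. Then $h\in V_b^{x,a,y}$, where for $b=a$ we use that $a$ is visible. Combining \eqref{eq_bad} and \eqref{eq_copy} gives $\E\mu_a\le(D+1)Q$.

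\emph{Case 2: $a$ is hidden and $b=a$.} Let $s$ be the expert created on the first counted round with a successful coin, if there is one. Then $h\in V_a^s$. On each later counted round of the branch, $(s,j_s)\in S$. So either the round is counted for one of the copies of $s$, or $j_s=\log k_a$. The latter adds $k_a$ to the load, and thus happens at most $n/k_a$ times per epoch.

Every copy of $s$ has $n(k')/k'_a=n/k_a$. There are at most $L$ epochs, with at most $L-1$ copies in each. Each violation is fed to at most $L$ copies of $s$. The first observation and \eqref{eq_copy} now give
\[ \E\mu_a\le\frac n{k_a}+DL^2\frac n{k_a}+DLq\,\E v\le2L^2DQ. \]

\emph{Case 3: $a$ is hidden and $b\ne a$.} For a copy $c$, let $j_c$ be its level and $w_c$ the weight of its expert, which is constant during the life of $c$. Sums below run over the copies of experts that were not created on violations. For these experts $h\in V_b^s$, and outside $\mathcal E$ there are no others.

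A counted round of the branch is counted for every copy in $S$. By Lemma~\ref{lem_weights}(iii), outside $\mathcal E$ we therefore have
\[ \mu_a\le m\sum_c2^{j_c}w_c\mu_c. \]
Here $n(k')/k'_b=2^{-j_c}n/k_b$. So \eqref{eq_bad} and \eqref{eq_copy} give
\[ \E\mu_a\le q\,\E v+mD\,\E\left[\frac n{k_b}\sum_cw_c+q\sum_c2^{j_c}w_cv_c\right]. \]
The weights of an expert over its epochs sum to less than twice its final weight. By Lemma~\ref{lem_weights}(ii), $\sum_cw_c\le14L$. Each violation is fed to pairs of total weight less than 9, so $\sum_c2^{j_c}w_cv_c\le9v$. Hence $\E\mu_a\le15mLDQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
By Proposition~\ref{prp_reduce}, it suffices to treat an elementary class with $m\le|I|$ actions and order $\kappa'\le\kappa$.

Suppose $d=\infty$. Follow the learner's actions down a witnessing tree of depth $N$. Some action $a$ is played at least $N/m$ times. Relative to the juror $h_a$ of the leaf we reach, all those rounds are mistakes and no round is a violation.

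Suppose $d<\infty$. Let $q$ be the largest power of 2 with
\[ q\le\min\left(N^{1/\kappa'},\sqrt{N/K}\right), \]
where the second term is omitted if $K=0$. The constant profile $k\equiv q$ has volume $n=q^{\kappa'}\le N$. Run $\CA((\hh,\dots,\hh),k)$, restarting it every $n$ rounds. There are at most $2N/n$ runs.

Sum Lemma~\ref{lem_ca} over runs and actions, with $L=\log N+3$, and count every violation as a mistake. The expected number of mistakes is at most
\[ K+m(15m^2L^2)^{d+1}\left(2N/q+qK\right). \]
We have $N/q\le2\max(N^{1-1/\kappa},\sqrt{KN})$ and $K\le qK\le\sqrt{KN}$, so this is of the required form.

On a fixed trace, the distribution of each action depends only on the preceding rounds and the current instance. Thus we have bounded $\EM^*_\hh(N,K)$. The last inequality of Proposition~\ref{prp_reduce} gives a deterministic learner, at the cost of another factor $m$.
\end{proof}

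\section{Conflicts with At Most One Hidden Requirement}
\label{apx_trim}

\begin{proof}[Proof of Proposition~\ref{prp_gap}]
By Proposition~\ref{prp_reduce}, we may assume that the class is elementary.

Suppose the order is 1 and $d:=\JL(\hh)<\infty$. If all actions are visible, start with $\VV=(\hh,\dots,\hh)$, play the recommendation, and replace $\VV$ by $\VV^{x,a,y}$ after each mistake. The true hypothesis remains in every component, so there are at most $d$ mistakes. Otherwise there is just one action. If it were active for some $h$ at some $(x,y)$ with $y\in h(x)$, repeating that round would give $d=\infty$. So there are no mistakes.

For the second claim, number the actions so that all except possibly 0 are visible. A \emph{marked tree} is a tree in which each leaf carries a hypothesis that has no violation on its play. Its \emph{rank} is the minimum, over leaves, of the number of mistakes on the play relative to that hypothesis. Marked trees are exactly the adversary's strategies. Games of bounded length are determined, so $\mm^*_\hh(N)\ge r$ if and only if some marked tree has depth at most $N$ and rank at least $r$.

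Put $t_r:=r(r+1)/2$. We show by induction that a marked tree of rank at least $t_r$ can be trimmed to one of rank at least $r$ and depth at most $t_r$, using only hypotheses from the original leaves. As $t_r\le r^2$, this suffices. For $r=0$, take a single leaf.

Let $r\ge1$. We may assume that every edge with a nonzero action is a mistake. Indeed, an edge for which this fails is a mistake for no hypothesis, and we can replace the subtree at its upper end by the subtree at its lower end.

Let $v_0,v_1,\dots$ be the path from the root that always takes action 0. Choose the least $i$ such that the hypothesis $h$ of some leaf in the subtree of $v_i$ registers $r$ mistakes on the first $i$ edges. Such an $i$ exists because the rank is at least $r$. Keep the $r$ vertices $v_j$ at which these mistakes occur. Chain them together with their original 0-edge labels, and end the chain with a leaf carrying $h$.

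Consider a child of a kept $v_j$ along a nonzero action. By minimality of $i$, each leaf in its subtree registers at most $r-1$ mistakes above $v_j$, and one on the edge to this child. So the subtree has rank at least $t_r-r=t_{r-1}$. Trim it by induction and reattach it. Its hypotheses are still consistent with the kept edges above them. The resulting tree has rank at least $r$ and depth at most $r+t_{r-1}=t_r$.
\end{proof}

\section{Analysis of the Hypergraph Classes}
\label{apx_graph}

\begin{proof}[Proof of Lemma~\ref{lem_graph}]
If $\gamma=p$, let $G_k$ be complete. Otherwise, include each element of $[k]^p$ independently with probability $k^{\gamma-p}$, and put $c:=\max(e^2,\,p+3,\,p/(p-\gamma))$.

A box with $u$ vertices in each part contains on average $u^\gamma(u/k)^{p-\gamma}$ edges. By the Chernoff bound, it contains at least $cu^\gamma$ edges with probability at most
\[ \left(\tfrac ec(u/k)^{p-\gamma}\right)^{cu^\gamma}\le e^{-cu}(u/k)^{pu}. \]
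There are at most $(ek/u)^{pu}$ such boxes. So the probability that this happens for any box is at most $\sum_{u\ge1}e^{-3u}<1/2$. By Chebyshev's inequality, there are fewer than $k^\gamma/2$ edges with probability at most $4/k^\gamma\le1/2$. Choose $G_k$ avoiding both events.

In either case, a set with $u_k$ vertices in $G_k$ spans at most $\sum_kcu_k^\gamma\le c(\sum_ku_k)^\gamma$ edges of the disjoint union.
\end{proof}

The upper bounds use the greedy rule for online assignment \cite{azar}: give each arriving edge to one of its least loaded vertices.

\begin{lemma}
\label{lem_greedy}
Suppose at most $N$ edges of $G$ arrive, counted with multiplicity, and each arrives at most $s$ times. The greedy rule has maximal load $O(s^{1/\gamma}N^{1-1/\gamma})$.
\end{lemma}

\begin{proof}
If $p=\gamma=1$, each vertex lies in one edge and the claim is clear. Otherwise, put $\theta:=1-1/\gamma>0$. For $i\ge1$, let $u_i$ be the number of vertices with final load at least $i$, and let $n_i:=\sum_{j\ge i}u_j$. Then $n_i$ counts the assignments that raise a load to $i$ or more, and $n_1\le N$.

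An edge that raises a load to $i+1$ or more has all its vertices at load at least $i$. Hence $n_{i+1}\le csu_i^\gamma$, and $n_i=n_{i+1}+u_i\le(c+1)su_i^\gamma$. Whenever $n_i>0$, concavity gives
\[ n_i^\theta-n_{i+1}^\theta\ge\theta n_i^{-1/\gamma}u_i\ge\theta\left((c+1)s\right)^{-1/\gamma}. \]
So at most $\theta^{-1}((c+1)s)^{1/\gamma}N^\theta$ of the $n_i$ are positive.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex_graph}]
On a repeated instance, the learner predicts a label already demonstrated there. On a new instance $e$, it predicts the $a$ for which the greedy rule chooses $e_a$. The number of mistakes relative to $h_{z,E}$ is at most the load of $z$, which is $O(N^{1-1/\gamma})$.

For the lower bound, present each edge of $G_k$ once, where $k=\lfloor(N/c)^{1/\gamma}\rfloor$. When the learner predicts $a$ on $e$, assign $e$ to $e_a$ and show a label other than $a$. Some vertex $z$ receives a set $E$ of at least $k^{\gamma-1}/(2p)$ edges. The trace has no violation of $h_{z,E}$, and has $|E|$ mistakes relative to it.
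\end{proof}

\begin{proof}[Proof of Example~\ref{ex_clear}]
Let $s:=\lceil N^{1/(\gamma+1)}\rceil$. On a repeated instance the label is known, and the learner plays any action different from it. On a new instance $(e,i)$, it plays 0 if the label $\star$ has already appeared on $e$. Neither of these can be a mistake.

Otherwise, it uses the greedy rule if this is among the first $s$ new instances of $e$, and plays $\star$ if not. Action $\star$ errs at most once on each edge, and only on edges with more than $s$ rounds. The total is
\[ O\left(N/s+s^{1/\gamma}N^{1-1/\gamma}\right)=O\left(N^{\gamma/(\gamma+1)}\right). \]

In both lower bounds, the adversary uses distinct instances and always shows the learner's own action as the label. Let $f$ record these labels and equal 0 elsewhere.

For the realizable bound, take $k=\lfloor(N/c)^{1/(\gamma+1)}\rfloor$ and present $k$ instances of each edge of $G_k$. If $f$ clears at least half of these edges, there are at least $k^\gamma/4$ visible mistakes. Otherwise, at least $k^{\gamma+1}/4$ rounds lie on uncleared edges. Each is a mistake relative to $(z,f)$ for one of the $pk$ vertices $z$. So some hypothesis registers at least $k^\gamma/(4p)$ mistakes.

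Finally let $p=1$, so that edges are single vertices. We use the phase argument of \cite{chase}. Take $r=\lceil\sqrt{N/(K+1)}\rceil$ edges and present $\lfloor N/r\rfloor$ instances of each. If $\star$ is played more than $K$ times on every edge, there are at least $r(K+1)$ visible mistakes. Otherwise, choose an edge $z$ on which it is played at most $K$ times, and change $f$ to 0 on that edge. Relative to $(z,f)$ there are at most $K$ violations, and all $\lfloor N/r\rfloor$ rounds on $z$ are mistakes. Both quantities are $\Omega(\sqrt{KN})$.
\end{proof}

\section{The Power of the Logarithm}
\label{apx_log}

We prove Theorem~\ref{thm_log}. The idea is to build a class of constant dimension that gains one factor of $(\log N)^{1/m}$, and then to compose it with itself. Under composition, mistakes essentially multiply while dimensions essentially add.

A \emph{pattern} of length $n$ is a map $R:[m]^n\to2^{[n]}$. Put $\Ra(R):=\min_u|R(u)|$. A pattern defines an elementary class with $m$ hidden actions, as follows. The instances are words $v\in[m]^{<n}$, the labels are letters, and the hypotheses are words $u\in[m]^n$. Hypothesis $u$ allows $y$ at $v$ when $vy$ is a prefix of $u$. Action $a$ is active for $u$ at $(v,y)$ when $a=y$ and $|v|\in R(u)$.

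Write $\JL(R)$ for the dimension of this class. Its mistake bound at horizon $n$ is at least $\Ra(R)$: present the word of past actions as the instance, and the current action as the label.

We bound dimensions using \emph{strategies}, which choose an action given the preceding play and the current instance. We have $\JL\le d$ if and only if some strategy admits no play of length $d+1$ with a jury. In one direction, follow the strategy down a tree. In the other, follow recommendations, updating $\VV$ after each round.

For a pattern, a play with a jury has $y_t=a_t$, and every $v_ta_t$ is a prefix of every juror. If $v_{t+1}$ is a proper prefix of $v_ta_t$, its next letter is known, and choosing any other action leaves no jury. So it suffices to define strategies on plays in which each $v_{t+1}$ extends $v_ta_t$. We call $|v_t|$ the \emph{position} of round $t$.

\begin{lemma}
\label{lem_compose}
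Given patterns $R$ and $R'$ of lengths $n$ and $n'$, there is a pattern $R''$ of length $nn'$ with
\[ \Ra(R'')\ge\Ra(R)\Ra(R')/m\qquad\text{and}\qquad\JL(R'')\le\JL(R)+\JL(R')+2. \]
\end{lemma}

\begin{proof}
For $w\in[m]^{n'}$, fix a letter $\sigma(w)$ that is most frequent in $w$ on the positions $R'(w)$. Split $u\in[m]^{nn'}$ into blocks $w^0,\dots,w^{n-1}$, and let $\bar u:=\sigma(w^0)\cdots\sigma(w^{n-1})$. Define
\[ R''(u):=\{in'+t\mid i\in R(\bar u),\ t\in R'(w^i),\ w^i_t=\sigma(w^i)\}. \]
The bound on the rank is immediate.

Consider the following strategy. On the first round in a block, apply $\sigma$ to the completed blocks of the instance, and follow an optimal strategy for $R$ on the resulting word. On the second round in that block, choose a different action. On further rounds in the block, follow an optimal strategy for $R'$ on the unfinished block.

Take a resulting play with a jury. A round with action $a$ in block $i$ forces $\sigma(w^i)=a$ for juror $a$. All jurors agree on the blocks that precede the last visited one. So each earlier visited block contains exactly one round, and these rounds give a play for $R$ whose jury consists of the words $\bar u$ of the jurors. There are thus at most $\JL(R)$ of them.

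In the last visited block, the rounds after the second give a play for $R'$. Its jury consists of that block of each juror, so there are at most $\JL(R')$ such rounds.
\end{proof}

The basic pattern uses a sparse random set system, like the one by which Chase and Mehalel \cite{chase} obtain $\sqrt{N\log N}$ for apple tasting.

\begin{lemma}
\label{lem_base}
For all sufficiently large integers $\lambda$, there is a pattern $R$ of length $n=\lambda4^{m\lambda}$ with $\JL(R)\le m+13$ and $\Ra(R)\ge n^{1-1/m}\lambda^{1/m}/(4m^2)$.
\end{lemma}

\begin{proof}
Put $k:=4^\lambda$ and $q:=\lambda k^2$. We first find a family $\mathcal S\subseteq2^{[q]}$ with two properties.
\begin{enumerate}
\item[(1)] For all disjoint $Z,O\subseteq[q]$ with $|Z|<q/k$ and $|O|\ge q/2$, some $S\in\mathcal S$ has $S\cap Z=\emptyset$ and $|S\cap O|\ge q/(4k)$.
\item[(2)] Every 8-element subset of $[q]$ is contained in at most 7 members of $\mathcal S$.
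\end{enumerate}
Take $k^4$ independent sets, each containing every point independently with probability $1/k$. A given set avoids $Z$ with probability at least $(1-1/k)^{\lambda k}\ge1/k$. Independently, by Chebyshev's inequality, it has the required intersection with $O$ with probability at least $1/2$. So (1) fails with probability at most $3^qe^{-k^3/2}$. Property (2) fails with probability at most $k^{32}q^8k^{-64}\le k^{-8}$. Both bounds tend to 0.

Divide the $n=qk^{m-2}$ positions into $q$ consecutive blocks. Index the positions within a block by tuples $(j_2,\dots,j_{m-1})\in[k]^{m-2}$. Given $u$, let $Z$ and $O$ be the sets of blocks whose most frequent letter is 0 and 1, respectively, with ties going to the smaller letter. Define $R(u)$ by the first applicable rule.
\begin{itemize}
\item If $|Z|\ge q/k$, take the positions with letter 0 in the blocks of $Z$.
\item If $|O|\ge q/2$, choose $S$ by (1), and take the positions with letter 1 in the blocks of $S$.
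\item Otherwise, take the positions with letter $b$ and coordinate $j_b=j$, choosing $b\ge2$ and $j\in[k]$ to maximize their number.
\end{itemize}
The first two rules give at least $n/(4mk)$ positions. Under the third, at least $q/4$ blocks lie outside $Z\cup O$. So at least $n/(4m)$ positions have letters greater than 1, and $|R(u)|\ge n/(4m^2k)$. Since $k=(n/\lambda)^{1/m}$, this proves the bound on the rank.

We now describe a strategy. Note that $u$ has a single letter on $R(u)$, and this letter identifies the rule.

On the first $m-2$ rounds, choose $2,\dots,m-1$. This determines the value $j$ of each juror $b\ge2$. If a later position has a different coordinate $j_b$, choose $b$, which leaves no jury. We may therefore assume that all later rounds have the same position within their blocks, and hence lie in distinct blocks.

On the next 8 rounds, choose 1. By (2), at most 7 candidates remain for the set $S$ of juror 1.

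After that, if the current block belongs to a remaining candidate, choose 0 and discard all candidates containing it. The discarding is justified in any longer play with a jury. Indeed, the block lies in the set $Z$ of juror 0. All jurors agree on it once a later block is visited, so it lies in the set $Z$ of juror 1, and hence outside $S$. If the current block belongs to no remaining candidate, choose 1, which then leaves no jury.

A play with a jury therefore has length at most $(m-2)+8+7=m+13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_log}]
Use Lemma~\ref{lem_compose} to compose $l$ copies of the pattern of Lemma~\ref{lem_base}. The result has length $N_\lambda=(\lambda4^{m\lambda})^l$, dimension at most $l(m+15)$, and rank at least
\[ (4m^3)^{-l}N_\lambda^{1-1/m}\lambda^{l/m}. \]
Let $\hh$ be the union of the corresponding classes over all large $\lambda$, on disjoint domains, with $h(x)=\emptyset$ outside the domain of $h$. A play with a jury stays in the domain of its first instance, so $\JL(\hh)\le l(m+15)$.

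Finally, $\lambda=\Theta(\log N_\lambda)$ and the ratios $N_{\lambda+1}/N_\lambda$ are bounded. Since $\mm^*_\hh$ is nondecreasing, the lower bound holds for all sufficiently large $N$.
\end{proof}

\end{document}
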